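# Sharp Recovery Limits of Well-Conditioned Unsupervised Neural Networks for Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised networks such as the Deep Image Prior (DIP) provably reach zero loss when their Jacobian stays well conditioned during training. The accompanying recovery guarantees of Buskulic, Fadili and Quéau say little when the forward operator has a kernel. In this paper, we determine exactly which reconstructions are compatible with a Jacobian of condition number at most $\kappa$. For operators with orthonormal rows, a continuous decoder can be approximated by small-step gradient descent on a single such network, started from zero output, if and only if it fits the data $y$ and its component in the kernel has norm at most $\frac12(\kappa-\kappa^{-1})\|y\|$. A three-layer sigmoid network suffices, and it does not depend on the operator. It follows that compressed sensing of sufficiently sparse vectors has a sharp threshold at $m/n=4\kappa^2/(1+\kappa^2)^2$. We also show that the initialization condition of Buskulic et al. forces an error floor for every $m<n$.

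**Keywords:** Inverse problems, Deep Image/Inverse Prior, Gradient descent, Implicit bias, Lower bounds

## 1 Introduction

**Problem statement.** We wish to recover $\bar x\in\mathbb R^n$ from $y=A\bar x+\varepsilon\in\mathbb R^m$, where $A$ is linear and $\varepsilon$ is noise. The DIP method [4] looks for $\bar x$ as the output $g(\theta)$ of a network with a fixed input. The weights are fitted by gradient descent on a loss $\mathcal L_y$:
$$\theta_{\tau+1}=\theta_\tau-\gamma\nabla_\theta\mathcal L_y(Ag(\theta_\tau)).\tag{1}$$
The network must be trainable, and it must supply the component of $\bar x$ in $\ker A$. The usual certificate of trainability is a well-conditioned Jacobian, which lets the output move about equally easily in all directions. Filling in the kernel requires favouring some directions. We compute the trade-off between these two requirements.

**Literature overview.** Control of the Jacobian on a large enough ball gives convergence for the mean square error (MSE) [5, 6]. Buskulic, Fadili and Quéau developed this approach for inverse problems with Kurdyka–Łojasiewicz (KL) losses, first for gradient flow [2] and then for gradient descent [1]; see [3] for inertial training. Their recovery bound needs $A$ to be injective on a tangent cone to the set of network outputs, and they point out that this competes with expressivity.

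Existing results on what training places in $\ker A$ use other mechanisms. With a frozen Jacobian the reconstruction is linear in $y$ [8], and smooth signals are recovered thanks to decaying singular values [7]. Diagonal networks recover sparse vectors in the limit of small initialization, where the Jacobian degenerates [9, 10]. The closest realization results show that mirror flows are gradient flows of suitable parametrizations [11, 12]; see also [13]. At bounded conditioning, mirror flows have an error floor (Section 3.4). Finally, networks with a designed initialization can emulate general learning algorithms under stochastic gradient descent [14], but that result does not constrain the Jacobian.

**Contributions.** In Section 3, we first give two obstructions to recovery (Theorem 1). One comes from the conditioning of the Jacobian. The other comes from its Lipschitz constant, which the initialization condition of [1] also restricts.

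Our main result (Theorem 2) is that, once the Lipschitz restriction is lifted, the first obstruction is the only one, with the exact constant. One network approximates any continuous decoder that respects it, simultaneously for all operators and data in a compact family. We deduce that the recovery bound of [1] holds, up to any prescribed accuracy, with the set of network outputs replaced by an arbitrary compact signal class containing $0$. This requires a restricted injectivity constant of at least $2\kappa/(1+\kappa^2)$, which is optimal (Theorem 3). Corollary 4 gives the resulting threshold for compressed sensing.

## 2 Preliminaries

### 2.1 General Notations

Norms are Euclidean or spectral, and $\mathbb B(\theta,R)$ is a closed ball. We write $\hat v=v/\|v\|$ and $t_+=\max(t,0)$. The smallest non-zero singular value of $A$ is $\sigma_A$. The orthogonal projector onto $\operatorname{ran}A^\top$ is $P$, and $P^\perp=I-P$. For $\kappa\ge1$ we set
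$$a_\kappa=\tfrac12(\kappa+\kappa^{-1}),\qquad c_\kappa=\tfrac12(\kappa-\kappa^{-1}),\qquad\text{so that } a_\kappa^2=1+c_\kappa^2 .$$

**Definition 1.** A *generator* is a $C^1$ map $g:\mathbb R^p\to\mathbb R^n$ with locally Lipschitz Jacobian $J$. It is *$(\sigma,\kappa)$-conditioned* on $\Theta$, where $\sigma>0$, if
$$\sigma\|v\|\le\|J(\theta)^\top v\|\le\kappa\sigma\|v\|\qquad\text{for all }\theta\in\Theta,\ v\in\mathbb R^n.$$
A *three-layer network* is a generator $g(\theta)=W^{(3)}\phi(W^{(2)}\phi(W^{(1)}u))$. Here $u$ is a fixed unit vector, $\phi$ is the sigmoid or $\tanh$, and $\theta$ gathers all three weight matrices.

We write $x_\tau=g(\theta_\tau)$, $y_\tau=Ax_\tau$ and $H=JJ^\top$.

### 2.2 KL inequality

**Definition 2** ([22]). A $C^1$ function $f$ with $\min f=0$ belongs to $\mathrm{KL}_\psi(r_0)$ if $\psi'(f(v))\|\nabla f(v)\|\ge1$ whenever $0<f(v)<r_0$. Here $\psi$ is continuous, increasing and concave on $[0,r_0[$, is $C^1$ on $]0,r_0[$, and satisfies $\psi(0)=0$.

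## 3 Recovery Limits with Gradient Descent

### 3.1 Main Assumptions

> **A-1.** $\mathcal L_y$ has a locally Lipschitz gradient and belongs to $\mathrm{KL}_\psi(r_0)$ for some $r_0>\mathcal L_y(y_0)$.
>
> **A-2.** $A$ has rank $m$.
>
> **A-3.** $g$ is $(\sigma,\kappa)$-conditioned on $\mathbb B(\theta_0,R)$. On this ball, $J$ is $\beta$-Lipschitz and $\nabla_\theta\mathcal L_y(Ag(\cdot))$ is $L$-Lipschitz.
>
> **A-4.** $0<\gamma\le1/L$ and $R':=\nu\ell/\sigma<R$, where $\nu=(1-\gamma L/2)^{-1}\le2$ and $\ell=\psi(\mathcal L_y(y_0))/\sigma_A$.

The initialization condition of [1] reads
$$\sigma_0>0,\qquad \frac{2(1+\gamma L)\nu\ell}{\sigma_0}<R=\frac{\sigma_0}{2\beta}.\tag{2}$$
We take $\sigma_0$ to be the $n$-th singular value of $J(\theta_0)$, as it is for the two-layer networks studied there. Condition (2) implies A-3 and A-4 with $\sigma=\sigma_0/2$ and $\kappa=2\|J(\theta_0)\|/\sigma_0+1$. It also implies $\beta\ell<\sigma^2$, a restriction that we do not impose.

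The exact characterization is obtained in the following setting.

> **A-5.** $AA^\top=I$, $m\ge2$ and $\mathcal L_y(v)=\frac12\|v-y\|^2$.

This covers inpainting, subsampled orthogonal transforms and random projections. Any operator of rank $m\geq2$ reduces to this case under the whitened loss $\frac12\|(AA^\top)^{-1/2}(v-y)\|^2$.

Under A-5, assumptions A-1 and A-2 hold with $\psi(s)=\sqrt{2s}$ and $\ell=\|y-y_0\|$. The objective is $\frac12\|Pg(\theta)-z\|^2$, where $z=A^\top y$. Training therefore depends only on the pair $\xi=(P,z)$, which we call a *problem*. A *decoder* is a map from a set of problems to $\mathbb R^n$.

### 3.2 Deterministic Results

We begin with the obstructions. All proofs are in Appendix A.

**Theorem 1.** *Assume A-1 to A-4.*

*(i) The iterates stay in $\mathbb B(\theta_0,R')$ and converge to a point of zero loss, with*
$$\|x_\tau-x_\infty\|\le2\kappa\,\psi(\mathcal L_y(y_\tau))/\sigma_A .$$

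*(ii) For all $\tau\le\infty$,*
$$\|P^\perp(x_\tau-x_0)\|\le\nu c_\kappa\ell+\gamma\beta\,\mathcal L_y(y_0).\tag{3}$$

*(iii) Assume also A-5 and $x_0=0$, and let A-3 and A-4 hold for all $\|y\|\le1$. Then there is a 1-sparse $\bar x$ with $\|\bar x\|\le1$ such that, for $y=A\bar x$ and all $\tau\le\infty$,*
$$\|x_\tau-\bar x\|\ge\frac{1-m/n}{24\kappa}\min\Big(1,\frac{\sigma^2}{\beta}\Big).\tag{4}$$

Claim (i) is the length argument of [1, 5], without a prior bound on the iterates. Claim (ii) combines it with the Kantorovich inequality. Our main result is a converse to (ii).

**Theorem 2.** *Assume A-5. Let $\kappa>1$, let $\Xi$ be a compact set of problems, and let $\Delta:\Xi\to\mathbb R^n$ be continuous. The following are equivalent.*

*(a) For every $\xi=(P,z)\in\Xi$,*
$$P\Delta(\xi)=z\qquad\text{and}\qquad\|P^\perp\Delta(\xi)\|\le c_\kappa\|z\|.\tag{5}$$

*(b) For every $\eta>0$ there are a generator, an initialization with $x_0=0$, and $\sigma,R,\gamma_0>0$ with the following property. For every $\xi\in\Xi$ and every $\gamma\in\,]0,\gamma_0]$, assumptions A-3 and A-4 hold and $\|x_\infty-\Delta(\xi)\|\le\eta$.*

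*In (b), the generator can be taken to be a three-layer network, with $\sigma R$ as large as desired. Alternatively, one can take a generator that is $(\sigma,\kappa)$-conditioned on all of $\mathbb R^p$.*

A suitable choice of $\Delta$ turns this into a recovery guarantee.

**Theorem 3.** *Let $\Sigma\subset\mathbb R^n$ be compact with $0\in\Sigma$. Fix $m\ge2$, $\lambda\in\,]0,1]$, $\kappa>1$ and $M,\eta>0$. There are a three-layer network, an initialization with $x_0=0$, and $\sigma,R,\gamma_0>0$ with the following property. Under A-5, for every $A$ such that*
$$\|A(x-x')\|\ge\lambda\|x-x'\|\qquad\text{for all }x,x'\in\Sigma,\tag{6}$$
*every $\bar x,\varepsilon$ with $\|y\|\le M$, and every $\gamma\in\,]0,\gamma_0]$, assumptions A-3 and A-4 hold and*
$$\begin{aligned}\|x_\tau-\bar x\|\le{}&2\kappa(1-\gamma\sigma^2)^{\tau/2}\|y\|+\Big(1+\frac1\lambda\Big)\operatorname{dist}(\bar x,\Sigma)+\frac{\|\varepsilon\|}{\lambda}\\&+\Big(\sqrt{\lambda^{-2}-1}-c_\kappa\Big)_+\|y\|+\eta .\end{aligned}\tag{7}$$
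*The fourth term vanishes when $\lambda\ge2\kappa/(1+\kappa^2)$.*

### 3.3 Discussion and Consequences

The first line of (7) has the form of the recovery bound of [1]. There, the role of $\Sigma$ is played by the set $\Sigma'$ of outputs over a ball of parameters. Suppose that $\bar x$ is generated at an interior point of that ball where the Jacobian is surjective. Then $\bar x$ is interior to $\Sigma'$, the tangent cone is $\mathbb R^n$, and restricted injectivity means $\ker A=\{0\}$. In Theorem 3 the outputs still fill an open set, but injectivity is needed only on the signal class. Condition (6) is the usual lower isometry condition for stable decoding by any method [18].

The fourth term of (7) cannot be improved. Take $\bar x\in\Sigma$ with $\|A\bar x\|=\lambda\|\bar x\|$, and $\varepsilon=0$. By (3), every generator with $x_0=0$ that obeys A-3 and A-4 has error at least $(\sqrt{\lambda^{-2}-1}-c_\kappa)\|y\|-O(\gamma)$ at all iterations.

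The term $\eta$ is also necessary in general, by (4). For the same reason, Theorem 3 cannot hold under (2). If (2) holds for all $\|y\|\le1$, then $\beta<\sigma^2$, and some 1-sparse signal is missed by at least $(1-m/n)/(24\kappa)$. More generally, a small error $\eta$ on such signals requires $\beta/\sigma^2\ge(1-m/n)/(24\kappa\eta)$.

The difficulty in Theorem 2 is that one network serves all problems, so it can learn about $(A,y)$ only through gradients. Our construction has three parts.

1. A small deformation near the initialization makes the start of the trajectory identify the problem.
2. That information steers the parameters into one of many valleys. The walls of the valley act as an exact penalty and keep the output near the segment $[0,\Delta(\xi)]$.
3. An average of shifted copies removes ties between valleys. This device is borrowed from the shifted grids in Kolmogorov's superposition theorem [21].

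These are existence results. The networks are very large, their initialization is designed from the decoder, and the step-size is small.

### 3.4 Probabilistic Bounds For a Three-Layer DIP Network

Let $\Sigma_s$ be the set of $s$-sparse vectors of norm at most 1. We take $\varepsilon=0$ and add the following assumption.

> **A-6.** $A$ is uniformly distributed among the $m\times n$ matrices with orthonormal rows.

Define
$$\mathcal E_\kappa(\delta)=\Big(\sqrt{(1-\delta)_+}-c_\kappa\sqrt\delta\Big)_+,\qquad\delta_\kappa=\frac{4\kappa^2}{(1+\kappa^2)^2}.$$
Then $\mathcal E_\kappa(\delta)=0$ exactly when $\delta\ge\delta_\kappa$.

**Corollary 4.** *Assume A-5 and A-6. Let $\kappa>1$, $t\in\,]0,1[$ and $\delta_\pm=(1\pm t)m/n$. There are $C,C'>0$, depending only on $t$, such that the following hold.*

*(i) Fix any generator and initialization. There is $\bar x\in\Sigma_1$ such that, with probability at least $1-2e^{-C'm}$, whenever A-3 and A-4 hold,*
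$$\inf_\tau\|x_\tau-\bar x\|\ge\mathcal E_\kappa(\delta_+)-\gamma\,(Lc_\kappa\ell+\beta\ell^2/2).$$

*(ii) Let $m\ge Cs\log(en/s)$ and $\eta>0$. There are a three-layer network and an initialization such that, with probability at least $1-2e^{-C'm}$, for all small enough $\gamma$ and all $\bar x\in\Sigma_s$, assumptions A-3 and A-4 hold and*
$$\|x_\infty-\bar x\|\le\sqrt{\tfrac{1+t}{1-t}}\;\mathcal E_\kappa(\delta_-)+\eta .$$

Thus, when $m/n\to\delta\in\,]0,1[$ and $s/n\to0$, the best worst-case error at small step-size tends to $\mathcal E_\kappa(\delta)$. The threshold $\delta_\kappa$ is $0.64$ for $\kappa=2$, $0.36$ for $\kappa=3$, and about $0.039$ for $\kappa=10$. Theorem 1(i) at $\tau=0$ shows that $m\gtrsim n/\kappa^2$ remains necessary for accurate recovery at every step-size allowed by A-4.

**Comparison with mirror flows.** A mirror flow started at $0$ whose metric has global condition number $\kappa^2$ selects $\Delta=\operatorname{argmin}\{\mathcal R(x):Ax=y\}$. After normalization, $\nabla\mathcal R(0)=0$ and $\kappa^{-2}I\preceq\nabla^2\mathcal R\preceq I$. Since $P^\perp\nabla\mathcal R(\Delta)=0$, we have $\|\Delta-\bar x\|\ge\|P^\perp\nabla\mathcal R(\bar x)\|$. Under A-6 this gives
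$$\mathbb E\|\Delta-\bar x\|^2\ge(1-m/n)\kappa^{-4}\|\bar x\|^2 .$$
The vanishing error in Corollary 4(ii) is therefore out of reach of these flows, and of frozen Jacobians in particular.

## 4 Conclusion and Future Work

We characterized the decoders that gradient descent can realize through a Jacobian of given condition number, and derived the sharp thresholds for restricted injectivity and for compressed sensing. Two questions remain open. The first is whether a network of polynomial size attains $\delta_\kappa$ for sparse vectors. The second is the exact characterization for ill-conditioned operators without whitening, where (3) still holds but may not be attained.

## Appendix A Proofs

### A.1 Proof of Theorem 1

We first recall a form of the Kantorovich inequality.

**Lemma 5.** *Let $\sigma^2I\preceq H\preceq\kappa^2\sigma^2I$ and $b\ne0$. Then $\|Hb\|\le a_\kappa\langle\hat b,Hb\rangle$ and $\operatorname{dist}(Hb,\mathbb Rb)\le c_\kappa\langle\hat b,Hb\rangle$.*

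*Proof.* Since $(H-\sigma^2I)(\kappa^2\sigma^2I-H)\succeq0$,
$$(1+\kappa^2)\sigma^2\langle b,Hb\rangle\ge\|Hb\|^2+\kappa^2\sigma^4\|b\|^2\ge2\kappa\sigma^2\|Hb\|\|b\|.$$
This is the first claim. The second follows from Pythagoras' theorem. ∎

*Proof of Theorem 1.* Put $f=\mathcal L_y(Ag(\cdot))$, $f_\tau=f(\theta_\tau)$ and $b_\tau=-A^\top\nabla\mathcal L_y(y_\tau)$. Then $\theta_{\tau+1}=\theta_\tau+\gamma J_\tau^\top b_\tau$. If $f_\tau=0$, the sequence is stationary from then on. Otherwise the KL inequality gives $\psi'(f_\tau)\ge\sigma_A/\|b_\tau\|$.

(i) Consider a partial step $\theta(s)=\theta_\tau+sJ_\tau^\top b_\tau$, with $s\le\gamma$, that stays in $\mathbb B(\theta_0,R)$. The descent lemma gives
$$f(\theta(s))\le f_\tau-(s/\nu)\|J_\tau^\top b_\tau\|^2.\tag{8}$$
By A-3 and the concavity of $\psi$,
$$\sigma\|\theta(s)-\theta_\tau\|\le s\langle\hat b_\tau,H_\tau b_\tau\rangle\le\frac{\nu}{\sigma_A}\big(\psi(f_\tau)-\psi(f(\theta(s)))\big).\tag{9}$$
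By telescoping, the polygonal path of the iterates has length at most $R'<R$ as long as it remains in the ball. Hence it never reaches the boundary, and the iterates converge.

At the limit $J^\top A^\top\nabla\mathcal L_y=0$, so $\nabla\mathcal L_y=0$, and the KL inequality forces zero loss. Summing (9) from $\tau$ onwards gives the stated bound, because $g$ is $\kappa\sigma$-Lipschitz on the ball.

(ii) We have $\|x_{\tau+1}-x_\tau-\gamma H_\tau b_\tau\|\le\frac\beta2\|\theta_{\tau+1}-\theta_\tau\|^2$. By (8), these remainders sum to at most $\beta\gamma\nu f_0/2\le\gamma\beta f_0$. Since $P^\perp b_\tau=0$, Lemma 5 and (9) give $\sum_\tau\gamma\|P^\perp H_\tau b_\tau\|\le\nu c_\kappa\ell$.

(iii) Let $X=H_0\operatorname{ran}A^\top$, an $m$-dimensional subspace that does not depend on $y$. Since $\sum_i\gamma\|b_i\|\le R'/\sigma$, the vector $\theta_\tau-\theta_0$ is within $\beta R'^2/\sigma$ of $J_0^\top\sum_{i<\tau}\gamma b_i$. Expanding $g$ at $\theta_0$ gives
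$$\operatorname{dist}(x_\tau,X)\le(\kappa+\tfrac12)\beta R'^2\le6\kappa\beta\|y\|^2/\sigma^2 .$$
The canonical basis satisfies $\sum_i\operatorname{dist}(e_i,X)^2=n-m$. So some $e_i$ is at distance at least $q=\sqrt{1-m/n}$ from $X$. Take $\bar x=te_i$ with $t=\frac q{12\kappa}\min(1,\sigma^2/\beta)$. The error is at least $tq-6\kappa\beta t^2/\sigma^2\ge tq/2$, which is (4). ∎

### A.2 Proof of Theorem 2

We first build a generator for the gradient flow
$$\dot\theta=J(\theta)^\top b,\qquad b=z-Px,\qquad x=g(\theta).$$
If $g$ is $(\sigma,\kappa)$-conditioned everywhere, this flow is global and $\frac{d}{dt}\|b\|=-\langle\hat b,Hb\rangle$ while $b\neq0$. With Lemma 5, this gives
$$\|b(t)\|\le e^{-\sigma^2t}\|b(0)\|,\qquad\|\theta(t)-\theta(0)\|\le\frac{\|b(0)\|}\sigma,\qquad\|x(\infty)-x(t)\|\le a_\kappa\|b(t)\|.\tag{10}$$

The first lemma constructs the valleys.

**Lemma 6.** *Let $\kappa'>1$, $c'=c_{\kappa'}$ and $\rho,h>0$, and let $d_1,\dots,d_N\in\mathbb R^n$ be unit vectors. For $(w,v)\in\mathbb R^n\times\mathbb R^N$, define*
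$$\mathcal C_j=\{(w,v):\operatorname{dist}(w,\mathbb Rd_j)\le4\rho,\ v_i\le0\text{ for all }i\ne j\},$$
$$D_j=\sqrt{h^2+\operatorname{dist}(\cdot,\mathcal C_j)^2},\qquad Q_j=v_j-D_j,\qquad\varphi(s)=\int_0^s\min(1,t_+/h)\,dt,$$
$$G_0(w,v)=w+c'\sum_{j=1}^N\varphi(Q_j(w,v))\,d_j .$$
*At each point, at most one $Q_j$ is positive. Moreover, $G_0$ is a generator that is $(\sigma',\kappa')$-conditioned everywhere, with $\sigma'^2=a_{\kappa'}/\kappa'$.*

*Proof.* The set $\mathcal C_j$ is closed and convex, so $D_j$ has a Lipschitz gradient. Its norm $q=\|\nabla D_j\|$ satisfies $q^2=1-h^2/D_j^2$. Since $\mathcal C_j$ is invariant under translation along $(d_j,0)$ and along $\nabla v_j$, the gradient $\nabla D_j$ is orthogonal to both.

For $i\ne j$ we have $D_j>(v_i)_+$. Thus $Q_j>0$ implies $v_j>v_i$, which proves the first claim.

If no $Q_j$ is positive, then $JJ^\top=I$. Otherwise let $Q_j>0$ and $s=c'\varphi'(Q_j)\le c'$. For a unit vector $e=e_\parallel d_j+e_\perp$ with $e_\perp\perp d_j$,
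$$J^\top e=(e,0)+se_\parallel(\nabla v_j-\nabla D_j),\tag{11}$$
and hence
$$\|J^\top e\|^2=(1+s^2)e_\parallel^2+\|(e_\perp,0)-se_\parallel\nabla D_j\|^2 .$$
With $t=sq\le s$, this quantity lies between
$$(1+t^2)e_\parallel^2+(\|e_\perp\|-t|e_\parallel|)^2\quad\text{and}\quad(1+c'^2)e_\parallel^2+(\|e_\perp\|+c'|e_\parallel|)^2 .$$
The form $(1+t^2)X^2+(Y\pm tX)^2$ has eigenvalues $1+t^2\pm t\sqrt{1+t^2}$. The smaller one equals $(1+t/\sqrt{1+t^2})^{-1}$, which decreases in $t$. Therefore $\|J^\top e\|^2\in[a_{\kappa'}/\kappa',\,a_{\kappa'}\kappa']$. This interval also contains 1. ∎

The next lemma is the core of the proof.

**Lemma 7.** *Assume (a) of Theorem 2, and let $\eta>0$. There are $\sigma>0$, $\kappa_*<\kappa$ and a generator $g_*$, $(\sigma,\kappa_*)$-conditioned everywhere, such that $g_*(0)=0$ and the flow from $0$ satisfies $\|x(\infty)-\Delta(\xi)\|\le\eta$ for all $\xi\in\Xi$.*

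*Proof.* **Step 0: reductions and constants.** The initial point may be chosen freely and translated to $0$ afterwards. By the rescaling $g\mapsto Mg(\cdot/M)$, we may assume $\|z\|\le1$ on $\Xi$. Shrinking $P^\perp\Delta$ slightly, at an arbitrarily small cost in accuracy, we may assume
$$\|P^\perp\Delta\|\le c_1\|z\|,\qquad\text{where } c_1<c'=c_{\kappa'}\text{ and }1<\kappa'<\kappa .$$

Put $a=a_\kappa$ and $\zeta=\eta/(2a)$. If $\|z\|\le\zeta$, then $\|\Delta\|\le a\zeta$, and $\|x(\infty)\|\le a\zeta$ by (10). We may therefore restrict $\Xi$ to its compact part where $\|z\|\ge\zeta$. If that part is empty, the identity generator works.

Let $d_\xi=\Delta(\xi)/\|\Delta(\xi)\|$. Then
$$c'\langle\hat z,d_\xi\rangle-\operatorname{dist}(\hat z,\mathbb Rd_\xi)=\frac{c'\|z\|-\|P^\perp\Delta\|}{\|\Delta\|}\ge\frac{c'-c_1}{a}.$$
By uniform continuity, there is $\alpha\in\,]0,1/8]$ such that, for all $\xi\in\Xi$ and all unit vectors $e,d$,
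$$\|e-\hat z\|\le\alpha,\ \ \|d-d_\xi\|\le\alpha\quad\Longrightarrow\quad c'\langle e,d\rangle-\operatorname{dist}(e,\mathbb Rd)\ge\alpha.\tag{12}$$
Choose $\omega\in\,]0,\alpha/8]$ so small that $\sigma:=\sigma'-2\omega>0$ and $\kappa_*:=(\kappa'\sigma'+2\omega)/\sigma<\kappa$. Set $\rho=\alpha\zeta/(32\kappa^2)$. This choice ensures that
$$\|b-z\|\le4\rho\quad\Longrightarrow\quad\|b\|>\zeta/2\ \text{ and }\ \|\hat b-\hat z\|<\alpha.\tag{13}$$

We will use the following observation twice. Suppose that $w(0)=0$, and that $\|\hat b-\hat z\|\le\alpha$ and $\|\dot w-b\|\le2\omega\|b\|$ on $[0,t]$. Then $\dot w/\|b\|\in\mathbb B(\hat z,1/4)$. So $w$ lies in the convex cone generated by this ball, and $\langle\hat w,\hat z\rangle\ge\sqrt{15}/4$. Writing $r=\|w\|$, we obtain on $]0,t]$
$$\tfrac12\|b\|\le\dot r\le2\|b\|,\qquad\langle\hat w,b\rangle\ge\tfrac12\|b\|.\tag{14}$$

**Step 1: a short trajectory identifies the problem.** Take a smooth curve $\Gamma:\mathbb R\to\mathbb R^n$ with compact support in $]\rho,2\rho[$, whose values span $\mathbb R^n$, and with $\|\Gamma'\|\le\omega$. The flow of $F(w)=w+\Gamma(\|w\|)$ from $0$ is
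$$\dot w=b+\langle\Gamma'(r),b\rangle\hat w,\qquad b=z-Pw-P\Gamma(r).\tag{15}$$
The component $P^\perp w$ solves a homogeneous linear equation, so $w\in\operatorname{ran}P$.

While $r\le3\rho$, both (13) and (14) apply. Thus $r$ increases and reaches $5\rho/2$ at a time $t_\xi\le10\rho/\zeta$. Let $w_\xi(r)$ be this trajectory parametrized by its radius. It is smooth in $r$, jointly continuous in $(\xi,r)$, and equal to $r\hat z$ for $r\le\rho$.

We claim that $w_\xi=w_{\xi'}$ on $[\rho,2\rho]$ implies $\xi=\xi'$. Evaluating at $r=\rho$ gives $\hat z=\hat z'$. The two curves have the same tangents and the Jacobian of $F$ is invertible, so their residuals $b_\xi(r)$ and $b_{\xi'}(r)$ are positive multiples of each other. Hence $z$, $w_\xi(r)$ and $b_\xi(r)$ all lie in $\operatorname{ran}P\cap\operatorname{ran}P'$. So does
$$P\Gamma(r)=z-w_\xi(r)-b_\xi(r).$$
As the values of $\Gamma$ span $\mathbb R^n$, we get $\operatorname{ran}P\subset\operatorname{ran}P'$. By symmetry, $P=P'$.

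Now $b_{\xi'}(r)-b_\xi(r)=z'-z$. If $z'\ne z$, this forces $b_\xi(r)\in\mathbb Rz$ for all $r\le2\rho$. By (15), $w_\xi(r)\in\mathbb Rz$ as well. Then $P\Gamma(r)\in\mathbb Rz$ for all $r$, which contradicts $m\ge2$. This proves the claim.

Let $\chi_1\ge0$ be smooth and positive exactly on $]\rho,2\rho[$. The function
$$S(\xi,\xi')=\int_\rho^{2\rho}\chi_1(r)\|w_\xi(r)-w_{\xi'}(r)\|^2dr$$
is continuous and vanishes exactly on the diagonal. By compactness, there is $S_0>0$ such that $S(\xi,\xi')\le2S_0$ implies $\|d_\xi-d_{\xi'}\|\le\rho$. There are also $\xi_1,\dots,\xi_N$ with $\min_jS(\xi,\xi_j)\le S_0$ for all $\xi\in\Xi$. Put $d_j=d_{\xi_j}$.

Fix an integer $K\ge N^2/\rho$ and let $\mu=S_0/(NK)$. For $1\le k\le K$, define the shifted scores
$$S_j^k=S(\xi,\xi_j)+jk\mu .$$
Call $k$ *good* for $\xi$ if $|S_i^k-S_j^k|\ge\mu/2$ for all $i\ne j$. Each pair $(i,j)$ rules out at most one $k$, so at most $\rho K$ indices are not good. For good $k$, let $j(k)$ minimize $S^k_j$. Then $S^k_{j(k)}\le2S_0$, and so
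$$\|d_{j(k)}-d_\xi\|\le\rho.\tag{16}$$

**Step 2: the generator.** Let $\chi_2\ge0$ be smooth and supported in $[3\rho,4\rho]$, with integral $16S_0$. Let $\pi$ be smooth and compactly supported, with $\pi(s)=s$ on $[-1,1]$. For $\epsilon>0$, define
$$U_j(w)=\big(\chi_2(r)-\chi_1(r)\|w-w_{\xi_j}(r)\|^2\big)\big(\hat w+\Gamma'(r)\big),$$
$$E(w,v)=\Gamma(r)+\epsilon\sum_j\pi(v_j)U_j(w),\qquad G=G_0+E.$$
Here $G_0$ is given by Lemma 6 with $h=\epsilon\mu/10$. The term containing $\chi_1$ is zero outside $[\rho,2\rho]$, so each $U_j$ is smooth and compactly supported. For small $\epsilon$ we therefore have
$$\sup\|E\|\le\rho,\qquad\sup\|J_E\|\le2\omega,\qquad h<\rho,\qquad c'h^2/\rho^2\le\alpha/2.\tag{17}$$
In particular, $G$ is $(\sigma,\kappa_*)$-conditioned everywhere. So is
$$g_*(\theta^1,\dots,\theta^K)=\frac1K\sum_{k=1}^KG(\sqrt K\theta^k),$$
because its matrix $JJ^\top$ is the average of those of the copies.

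Under the flow of $g_*$, the copy $\vartheta^k=\sqrt K\theta^k=(w^k,v^k)$ obeys $\dot\vartheta^k=J_G(\vartheta^k)^\top b$. The residual $b$ is common to all copies. We start from $w^k=0$ and $v_j^k=-\epsilon jk\mu$, where every copy has output $0$.

**Step 3: the scores are recorded.** While all $v_j^k$ lie in $]-1,0[$, no valley is active. The variables $w^k$ and $\tilde v^k=v^k/\epsilon$ then solve
$$\dot w^k=J_F(w^k)^\top b+\epsilon^2\sum_j\tilde v_j^kJ_{U_j}(w^k)^\top b,\qquad\dot{\tilde v}_j^k=\langle U_j(w^k),b\rangle,$$
$$b=z-\frac1KP\sum_k\Big(F(w^k)+\epsilon^2\sum_j\tilde v_j^kU_j(w^k)\Big).$$
This system is smooth in $(\epsilon,P,z)$, and its initial data do not depend on $\epsilon$.

At $\epsilon=0$, every $w^k$ follows (15), for which $\dot r=\langle\hat w+\Gamma'(r),b\rangle$. Hence $\tilde v_j^k$ is non-increasing on $[0,t_\xi]$, going from $-jk\mu\le-\mu$ to $-S_j^k$.

By continuous dependence on parameters and the compactness of $\Xi$, we can fix $\epsilon>0$ satisfying (17) such that, for all $\xi$, $j$ and $k$:

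- $v_j^k\in\,]-1,0[$ and $\|w^k\|<3\rho$ on $[0,t_\xi]$;
- $\|w^k(t_\xi)\|>2\rho$ and $|v_j^k(t_\xi)+\epsilon S_j^k|\le\epsilon\mu/8$.

The generator is now fixed.

Fix $\xi$, and let $T$ be the first time at which $\|b\|=\zeta/2$ or $\|\hat b-\hat z\|=\alpha$. It is finite by (10), and $T>t_\xi$ by (13). Fix a good $k$, write $j=j(k)$, and drop the superscript $k$. At time $t_\xi$,
$$v_j\ge-3\epsilon S_0,\qquad v_j-v_i\ge\epsilon\mu/4=\tfrac52h\quad(i\ne j).\tag{18}$$
Put $B_1=c'\langle b,d_j\rangle$ and $B_2=\operatorname{dist}(b,\mathbb Rd_j)$. By (12) and (16),
$$B_1-B_2\ge\alpha\|b\|\qquad\text{on }[0,T].\tag{19}$$

**Step 4: the copy enters valley $j$.** Let $t'$ be the first time in $[t_\xi,T]$ at which one of the conditions
$$r<4\rho,\qquad-1<v_j<2h,\qquad-1<v_i<0\quad(i\ne j)$$
fails, and let $t'=T$ if there is no such time.

On $[t_\xi,t']$ the copy lies in $\mathcal C_j$, so $D_j=h$ and $\nabla D_j=0$. The other valleys are inactive. Hence $\|\dot w-b\|\le2\omega\|b\|$ on $[0,t']$, and (14) applies. In particular $r>2\rho$ on $[t_\xi,t']$, where therefore
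$$\dot v_i=\epsilon\chi_2(r)\langle\hat w,b\rangle\quad(i\ne j),\qquad\dot v_j=\epsilon\chi_2(r)\langle\hat w,b\rangle+\varphi'(Q_j)B_1 .$$
All these derivatives are non-negative, and the gap in (18) is preserved. Thus $v_i\le2h-\frac52h<0$ for $i\neq j$.

Moreover, $\dot v_j\ge\epsilon\chi_2(r)\dot r/4$ by (14). If $r$ reached $4\rho$, we would have $v_j\ge-3\epsilon S_0+4\epsilon S_0\ge10h$, which is impossible. So either $t'=T$ or $v_j(t')=2h$. In the second case, $Q_j=D_j=h$ at time $t'$.

**Step 5: the copy stays in the valley.** Suppose $t'<T$, and let $\Omega=\{Q_j\ge h,\ D_j\le\rho\}$. On $\Omega$ only valley $j$ is active, and $\varphi'(Q_j)=1$. By (11),
$$\dot\vartheta=(b,0)+B_1(\nabla v_j-\nabla D_j)+J_E^\top b .$$
With $q=\|\nabla D_j\|<1$, the orthogonality relations in the proof of Lemma 6 and (19) give
$$\dot Q_j\ge(1+q^2)B_1-qB_2-2\sqrt2\,\omega\|b\|\ge(\alpha-3\omega)\|b\|>0,$$
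$$\dot D_j\le qB_2-q^2B_1+2\omega\|b\|\le\big(-\alpha+c'h^2/D_j^2+2\omega\big)\|b\|.$$
By (17), the last expression is negative when $D_j=\rho$. Hence the copy remains in $\Omega$ on $[t',T]$. On $\Omega$ we have $\operatorname{dist}(w,\mathbb Rd_j)\le5\rho$.

Combining Steps 3 to 5, every good copy satisfies
$$\operatorname{dist}\big(G(\vartheta^k(t)),\mathbb Rd_{j(k)}\big)\le6\rho\qquad\text{for }t\in[0,T].\tag{20}$$

**Step 6: conclusion.** By (10), every copy satisfies $\|\frac d{dt}G(\vartheta^k)\|\le\kappa^2\sigma^2e^{-\sigma^2t}$, and so $\|G(\vartheta^k)\|\le\kappa^2$. We average over $k$, using (16) and (20) for the good copies:
$$\operatorname{dist}(x(T),\mathbb Rd_\xi)\le6\rho+\kappa^2\rho+\kappa^2\rho\le8\kappa^2\rho=\alpha\zeta/4 .$$
Write $x(T)=s\Delta(\xi)+e$ with $\|e\|\le\alpha\zeta/4$. Then $b(T)=(1-s)z-Pe$, so $\operatorname{dist}(\hat b(T),\mathbb Rz)\le\alpha/2$. The angle between $b(T)$ and $z$ is acute, hence $\|\hat b(T)-\hat z\|\le\alpha/\sqrt2<\alpha$.

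By the definition of $T$, it follows that $\|b(T)\|=\zeta/2$. Consequently $|1-s|\|z\|\le\zeta$. Using $\|\Delta(\xi)\|\le a\|z\|$ and (10), we conclude that
$$\|x(\infty)-\Delta(\xi)\|\le a\zeta/2+a\zeta+\alpha\zeta/4\le2a\zeta=\eta.\qquad∎$$

*Proof of Theorem 2.* Assume (b). Theorem 1 gives $Px_\infty=z$, and (3) applies with $\ell=\|z\|$. Letting $\gamma\to0$ and then $\eta\to0$ yields (a).

Now assume (a). Take $g_*:\mathbb R^{p_*}\to\mathbb R^n$ from Lemma 7 with accuracy $\eta/2$, and call its conditioning constants $(\sigma_*,\kappa_*)$. Choose $\sigma<\sigma_*$ with $\kappa\sigma>\kappa_*\sigma_*$. Let $M=\max_\Xi\|z\|$, and fix any $R>2M/\sigma$.

**Stability and discretization.** Let $\Pi:\mathbb R^p\to\mathbb R^{p_*}$ be linear with $\Pi\Pi^\top=I$. The flow of $g_*\circ\Pi$ has the same output $x(t)$ as that of $g_*$. By (10), it stays in $\mathbb B(0,R)$.

Let $g$ be a generator with $g(0)=0$ that is within $\epsilon$ of $g_*\circ\Pi$ in $C^1(\mathbb B(0,R))$. For small $\epsilon$, it is $(\sigma,\kappa)$-conditioned on this ball. One constant $L$ serves for all $\xi\in\Xi$, so A-4 holds for all small $\gamma$, and the iterates stay in the ball.

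On the ball, the gradient fields of the two objectives differ by $O(\epsilon)$. The field associated with $g_*\circ\Pi$ is bounded and Lipschitz there, with constants independent of $p$, $\Pi$ and $\xi$. Fix $T_1>0$ and put $\tau=\lceil T_1/\gamma\rceil$. For $\epsilon,\gamma\le1$, the Grönwall estimate for Euler's method gives
$$\|x_\tau-x(\gamma\tau)\|\le C_1(\epsilon+\gamma),$$
where $C_1$ depends only on $g_*$, $R$, $M$ and $T_1$. Theorem 1(i) and (10) bound the two remaining displacements, so
$$\|x_\infty-x(\infty)\|\le3\kappa\big(Me^{-\sigma^2T_1}+C_1(\epsilon+\gamma)\big).$$
We choose $T_1$, and then $\epsilon$, so that this is at most $\eta/2$ for all small $\gamma$. This $\epsilon$ does not depend on $p$ or $\Pi$, and every $g$ as above satisfies (b). Taking $g=g_*$ gives the globally conditioned generator.

**Three-layer realization.** We use [15, Theorem 3]: if $\phi$ is $C^1$, bounded and non-constant, then the maps $\vartheta\mapsto V\phi(W\vartheta+w_0)$ approximate any $C^1$ map, together with its Jacobian, uniformly on compact sets. Choose such a map within $\epsilon/2$ of $g_*$ in $C^1(\mathbb B(0,R))$. By starting from a closer approximation and adding one constant neuron, we may assume $V\phi(w_0)=0$.

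For $\Lambda\ge1$, use $p_*+1$ neurons in the first layer, and define $\theta_0$ by
$$W_0^{(1)}=\Lambda e_{p_*+1}u^\top,\qquad W_0^{(2)}=\Big[\frac{\Lambda W}{\phi'(0)},\ \frac{w_\Lambda}{\phi(\Lambda)}\Big],\qquad W_0^{(3)}=V,$$
where $w_\Lambda=w_0-\Lambda\frac{\phi(0)}{\phi'(0)}W\mathbf 1$.

Write $\theta=\theta_0+Z/\Lambda$ and $Z^{(1)}u=(\vartheta,t)\in\mathbb R^{p_*}\times\mathbb R$. The map $\Pi:Z\mapsto\vartheta$ satisfies $\Pi\Pi^\top=I$ because $\|u\|=1$. The input to the second activation is
$$\frac{\Lambda W}{\phi'(0)}\big(\phi(\vartheta/\Lambda)-\phi(0)\mathbf 1\big)+w_0+\Big(\frac{\phi(\Lambda+t/\Lambda)}{\phi(\Lambda)}-1\Big)w_\Lambda+\frac1\Lambda Z^{(2)}\phi(W^{(1)}u).$$
We have $\|w_\Lambda\|=O(\Lambda)$, while $\phi\to1$ and $\phi'\to0$ at $+\infty$. As $\Lambda\to\infty$, the expression above therefore tends to $W\vartheta+w_0$ in $C^1$ on $\{\|Z\|\le R\}$.

The output, as a function of $Z$, thus tends to $V\phi(W\Pi Z+w_0)$ in $C^1$, and it vanishes at $Z=0$. For large $\Lambda$ it is one of the generators covered by the stability argument.

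Finally, gradient descent in $Z$ with step $\gamma$ is gradient descent in $\theta$ with step $\gamma/\Lambda^2$. The network is $(\Lambda\sigma,\kappa)$-conditioned on $\mathbb B(\theta_0,R/\Lambda)$, and A-4 is invariant under this rescaling. The product $\sigma R$ is unchanged, and $R$ was arbitrary. ∎

### A.3 Proof of Theorem 3

Let $\Xi$ be the compact set of problems that satisfy (6) and $\|z\|\le M$. Put $c=\sqrt{\lambda^{-2}-1}$. By (6), the map $Px\mapsto P^\perp x$ is well defined and $c$-Lipschitz on $P\Sigma$.

Kirszbraun's theorem [16] states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Its use for building decoders follows [17]. For each $\xi$, it gives $f_\xi\in\mathbb R^n$ with
$$\|f_\xi-P^\perp x\|\le c\|z-Px\|\qquad\text{for all }x\in\Sigma.$$
Since $\Sigma$ is bounded, the same $f_\xi$ satisfies these inequalities up to $\eta/3$ for all problems near $\xi$. We average finitely many such vectors with a partition of unity and then apply $P^\perp$. This gives a continuous map $f$ on $\Xi$ with $Pf(\xi)=0$ and
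$$\|f(\xi)-P^\perp x\|\le c\|z-Px\|+\eta/3\qquad\text{for all }x\in\Sigma.$$
Taking $x=0$ shows that $\|f(\xi)\|\le c\|z\|+\eta/3$.

Let $\tilde f(\xi)$ be the projection of $f(\xi)$ onto $\mathbb B(0,c_\kappa\|z\|)$. The decoder $\Delta=z+\tilde f$ is continuous and satisfies (5). Since $\sqrt{1+c^2}=1/\lambda$, for every $x\in\Sigma$,
$$\|\Delta(\xi)-x\|\le\frac{\|y-Ax\|}\lambda+(c-c_\kappa)_+\|y\|+\frac{2\eta}3 .$$
Let $x$ be a nearest point to $\bar x$ in $\Sigma$, so that $\|y-Ax\|\le\operatorname{dist}(\bar x,\Sigma)+\|\varepsilon\|$. Theorem 2 with accuracy $\eta/3$ then gives (7) for $\tau=\infty$.

By (8), $\|y_\tau-y\|^2\le(1-\gamma\sigma^2)^\tau\|y\|^2$. Theorem 1(i) then supplies the first term of (7). ∎

### A.4 Proof of Corollary 4

We use two standard facts about A-6 ([19, Lemma 2.2] and [20, Theorem 5.2]). There are $C,C'>0$, depending only on $t$, such that any fixed vector $v$ satisfies
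$$\delta_-\|v\|^2\le\|Av\|^2\le\delta_+\|v\|^2\tag{21}$$
with probability at least $1-2e^{-C'm}$. If $m\ge Cs\log(en/s)$, then with the same probability (21) holds for all $2s$-sparse vectors at once.

(i) Choose $\bar x\in\{e_1,-e_1\}$ such that $v=\bar x-x_0$ has norm at least 1. Then $\ell=\|Av\|$, $\mathcal L_y(y_0)=\ell^2/2$ and $\nu\le1+\gamma L$. By (3),
$$\|x_\tau-\bar x\|\ge\|P^\perp v\|-c_\kappa\|Av\|-\gamma(Lc_\kappa\ell+\beta\ell^2/2).$$
If $\mathcal E_\kappa(\delta_+)=0$, there is nothing to prove. Otherwise, (21) gives $\|P^\perp v\|-c_\kappa\|Av\|\ge\mathcal E_\kappa(\delta_+)\|v\|$, and the claim follows.

(ii) Apply Theorem 3 with $\Sigma=\Sigma_s$, $\lambda=\sqrt{\delta_-}$ and $M=1$. When (21) holds for all $2s$-sparse vectors, (6) is satisfied and $\|y\|\le\sqrt{\delta_+}$. Hence (7) gives
$$\|x_\infty-\bar x\|\le\Big(\sqrt{1/\delta_--1}-c_\kappa\Big)_+\sqrt{\delta_+}+\eta=\sqrt{\tfrac{1+t}{1-t}}\;\mathcal E_\kappa(\delta_-)+\eta.\qquad∎$$
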